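\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{cond}{Condition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bO}{\mathbf O}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bV}{\mathbf V}
\newcommand{\bX}{\mathbf X}
\newcommand{\bpi}{\bm\pi}
\newcommand{\bPi}{\bm\Pi}
\newcommand{\bTh}{\bm\Theta}
\newcommand{\bSig}{\bm\Sigma}
\newcommand{\bGam}{\bm\Gamma}
\newcommand{\bOm}{\bm\Omega}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\wh}{\widehat}
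\newcommand{\toD}{\overset{\mathcal D}{\longrightarrow}}

\title{Exact SIMPLE: Finite-Sample Inference on Membership Profiles with Optimal Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SIMPLE method of Fan, Fan, Han and Lv tests whether two nodes of a network have the same membership profile. Its statistics, and their later refinements, are chi-square only in the limit, and only under conditions on the degrees and the eigenvalues. We construct two randomized statistics, for the mixed membership model and for its degree-corrected version, whose null distribution is exactly chi-square with $K-1$ degrees of freedom. This holds for every network size, number of communities $K$, level of sparsity, signal strength and degree sequence. For fixed $K$ and under regularity conditions, we prove consistency and noncentral chi-square limits whenever the signal-to-noise ratio diverges, however slowly. In particular, the degrees may be far below $\log n$. The noncentrality equals the squared information distance to the null hypothesis. If the network is sparse or the two nodes have equal degree parameters, the tests attain the maximin power of an oracle who knows the parameters of all other nodes. The $p$-values remain exactly uniform when $K$ is estimated or misspecified.
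\end{abstract}

\section{Introduction}

Networks record relations among people, firms, documents and genes, and their analysis often starts from a model of latent communities. The stochastic block model (Holland et al., 1983) gives each node one community. Its degree-corrected version (Karrer and Newman, 2011) lets nodes differ in popularity, and the mixed membership model (Airoldi et al., 2008) gives each node a probability vector over the communities. The degree-corrected mixed membership (DCMM) model (Jin et al., 2024) has both features.

Fan et al.\ (2022a) posed the problem of testing whether two given nodes have the same membership vector, and introduced the SIMPLE tests. These compare two rows of the leading eigenvectors of the adjacency matrix. Their main theorems give the null limit $\chi^2_K$ without degree correction and $\chi^2_{K-1}$ with it, consistency in both models, and a noncentral limit in the first. They assume bounded $K$, separated eigenvalues, comparable degree parameters, and polynomial growth of both the degrees and the signal-to-noise ratio.

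Later work has relaxed these assumptions. Du and Tang (2023) removed the eigenvalue gaps, allowed degrees of larger order than $\log n$, and obtained noncentral limits with and without degree correction. Xie (2024) proved eigenvector limit theorems at degrees of order $\log n$, and gave a more powerful one-step test for equality of latent positions. Fan et al.\ (2022b) treated groups of nodes, approximate nulls and weak eigenvalues at degrees above $(\log n)^8$. Tang and Cape (2025) allowed kernels of infinite rank. All these null distributions are limits, and all rest on an entrywise expansion of eigenvectors.

In this paper we replace the limit by an identity and remove the conditions. The resulting method, which we call exact SIMPLE, has three properties.
\begin{enumerate}
\item[1)] Under the null hypothesis the statistic has exactly the $\chi^2_{K-1}$ distribution, for all values of the parameters, with or without degree correction.
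\item[2)] The consistency and noncentral limits hold with no logarithmic factor in the signal-to-noise ratio and no eigenvalue gap.
\item[3)] The local power is optimal in the two senses of Theorem \ref{thm3}.
\end{enumerate}

The main difficulty in 1) is the degree correction. Without it, the two links from a third node to the tested pair can be swapped under the null, so a classical randomization test is available. With it, the two rows of link probabilities are only proportional. For Bernoulli links, the chance that a neighbor of exactly one of the two nodes belongs to the first then varies from neighbor to neighbor in an unknown way. We show that proportionality survives conditioning on the union of the two neighborhoods. Cross-products within small random blocks of this union then give independent, bounded and exactly centered scores, with no estimate of the degree ratio. Asymptotically the blocks lose no information. The rest of the network serves only to choose weights, so its eigenvectors need to be accurate only on average.

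Several tools come from other areas. We convert centered scores into a chi-square variable by a form of testing by betting. Koning and van Meer (2025) build sequential tests by tracking the conditional rejection probability of a fixed-sample test. For a bounded mean, Martinez-Taboada and Ramdas (2026) study betting with Gaussian efficiency, and the preprint \emph{Leave-One-Out Testing by Betting} (2026) studies tests of exact size. Using realized quadratic variation as a clock is the pathwise hedging idea of F\"ollmer (1981) and Bick and Willinger (1994). The block scores form an incomplete $U$-statistic (Blom, 1976). Our weights use the regularized Laplacian (Qin and Rohe, 2013; Ke and Wang, 2022) and inverse variances, as in Xie (2024).

Section \ref{s2} describes the model and the calibration step. Section \ref{s3} presents the tests and their theory, and Section \ref{s4} discusses their limitations. The Supplementary Material contains the proofs.

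\section{Statistical inference in networks of any size}\label{s2}

\subsection{Model setting}

The network has two preselected nodes $i,j$ and $n$ other nodes, indexed by $[n]=\{1,\dots,n\}$. Links are independent, and nodes $a,b$ are linked with probability
\begin{equation}\label{dcmm}
h_{ab}=\theta_a\theta_b\,\bpi_a^T\bP\bpi_b\le1 .
\end{equation}
Here $\theta_a>0$, each $\bpi_a\in\RR^K$ is a probability vector, $2\le K\le n$, and $\bP$ is symmetric with entries in $[0,1]$. This is the DCMM model. The mixed membership (MM) model is the case $\theta_a\equiv\sqrt\theta$. We test
\[
H_0:\bpi_i=\bpi_j\quad\text{versus}\quad H_a:\bpi_i\ne\bpi_j .
\]

Self loops and the link between $i$ and $j$ are left out of the model. The data are $\bX=(\bA,x,y)$, where $\bA$ is the adjacency matrix on $[n]$, and $x_l,y_l$ indicate the links from $l\in[n]$ to $i$ and to $j$. The matrices $\bTh=\diag(\theta_l)$, $\bPi=(\bpi_1,\dots,\bpi_n)^T$ and $\bH=\bTh\bPi\bP\bPi^T\bTh$ refer to $[n]$. Put $p_l=h_{il}$, $q_l=h_{jl}$ and
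\[
s_l=p_l+q_l,\qquad u_l=s_l-p_lq_l,\qquad v_l=s_l-2p_lq_l,\qquad D=\sum_l s_l .
\]
Thus $u_l=\PP(x_l+y_l\ge1)$ and $v_l=\PP(x_l\ne y_l)$. Let $r=1/2$ in the MM model and $r=\sum_lp_l/D$ in the DCMM model, and define
\[
e_l=(1-r)x_l-ry_l,\qquad \Delta_l=\E e_l .
\]
The vector $\Delta$ vanishes under $H_0$.

We write $\bar\theta=n^{-1}\sum_l\theta_l$, $t_l=\theta_l/\bar\theta$ and $d=n\bar\theta^2$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\sigma_k(\cdot)$ is the $k$th largest singular value, and $\bV(l)$ is the $l$th row of $\bV$ as a column vector. The $\chi_k^2$ law has distribution function $\Phi_k$ and quantiles $\chi^2_{k,1-\alpha}$. We write $\chi_k^2(\mu)$ for the law of $\|Z+h\|^2$, where $Z\sim N(0,\bI_k)$ and $\|h\|^2=\mu$.

\subsection{Technical preparation}\label{s22}

We first describe how to turn bounded centered vectors into a chi-square variable. The input is a number $\delta>0$ and vectors $\xi_1,\dots,\xi_B\in\RR^k$ of norm at most $\delta$. For $0\le b\le B$ set
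\[
S_b=\sum_{a\le b}\xi_a,\qquad \bGam_b=\bI-\sum_{a\le b}\xi_a\xi_a^T .
\]
Let $\tau$ be the first $b$ with $\lambda_{\min}(\bGam_b)<\delta^{1/3}+\delta^2$, and $\tau=B$ if there is none. Cut $[0,\infty)$ into $M=\lceil\delta^{-1/4}\rceil$ intervals $\mathcal I_m$ of equal $\chi_k^2$ probability. Define $F_m(S,\bGam)=\PP(\|S+\bGam^{1/2}Z\|^2\in\mathcal I_m)$ and
\begin{equation}\label{omega}
\omega_m=\frac1M+\frac1{1+Mk\sqrt\delta}\sum_{b\le\tau}\xi_b^T\nabla_SF_m(S_{b-1},\bGam_{b-1}).
\end{equation}
Draw $m$ with probability $\omega_m$, and then draw from $\chi^2_k$ conditioned on $\mathcal I_m$. Call the result $\mathcal C_\delta(\xi_1,\dots,\xi_B)$.

\begin{lem}\label{cal}
The vector $\omega$ is always a probability vector. Moreover:
\begin{enumerate}
\item[i)] If the $\xi_b$ are independent with mean zero, then $\mathcal C_\delta\sim\chi_k^2$.
\item[ii)] For any fixed input with $\delta\le1$, one can couple $\mathcal C_\delta$ with $Z\sim N(0,\bI_k)$ so that, with probability at least $1-2k\delta^{1/4}$,
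\[
\big|\Phi_k(\mathcal C_\delta)-\Phi_k(\|S_\tau+\bGam_\tau^{1/2}Z\|^2)\big|\le\delta^{1/4}.
\]
\end{enumerate}
\end{lem}

We next divide the data. Let $U=\{l:x_l+y_l\ge1\}$ and $N=|U|$. If $N=0$, both of our statistics are defined as an independent $\chi^2_{K-1}$ variable. Otherwise set
\[
N_0=\lceil N^{1/3}\rceil,\qquad J_0=\lceil N^{1/2}\rceil,\qquad J=\lceil N^{9/10}\rceil .
\]
Draw a uniformly random pilot set $U_0\subset U$ of size $N_0$. Assign each node of $U_1=U\setminus U_0$ independently and uniformly to one of $J$ blocks $\mathcal B_1,\dots,\mathcal B_J$, and let $N_{\max}$ be the largest block size. Let $\mathcal F$ be the $\sigma$-field generated by $\bA$, $U$, $U_0$ and $(x_l,y_l)_{l\in U_0}$.

\begin{lem}\label{union}
Given $\mathcal F$ and the blocks, the pairs $(x_l,y_l)$, $l\in U_1$, are independent with means $(p_l,q_l)/u_l$. Under $H_0$, each $x_ly_m-y_lx_m$ with $l,m\in U_1$ has conditional mean zero.
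\end{lem}

\section{Exact SIMPLE and its theory}\label{s3}

Both tests use an $\mathcal F$-measurable number $L\ge1$ and $\mathcal F$-measurable weights $w_l\in\RR^{K-1}$ with $\|w_l\|\le L^2$. These are specified in Section \ref{s33}. Their form matters only for power.

\subsection{Exact SIMPLE for mixed membership models}

In the MM model we use the block scores
\begin{equation}\label{zMM}
\zeta_b=\frac12\sum_{l\in\mathcal B_b}w_l(x_l-y_l).
\end{equation}
The first $J_0$ blocks provide the normalization. Put
\begin{equation}\label{sig}
\wh\bSig=\Big(1+\frac1L\Big)\Big(\frac J{J_0}\sum_{b\le J_0}\zeta_b\zeta_b^T+\frac NL\bI\Big),\qquad
\delta=\frac{L^{5/2}}{\sqrt N}\Big(1+N_{\max}+\frac{JN_{\max}^2}N\Big).
\end{equation}
The test statistic is
\begin{equation}\label{T}
T_{ij}=\mathcal C_\delta\big(\wh\bSig^{-1/2}\zeta_{J_0+1},\dots,\wh\bSig^{-1/2}\zeta_J\big),
\end{equation}
and we reject when $T_{ij}>\chi^2_{K-1,1-\alpha}$.

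The following conditions are used only for power. All parameters except $K$ and the constant $c_0>0$ may depend on $n$.

\begin{cond}\label{c1}
$K$ is fixed, the largest entry of $\bP$ is one, and $\sigma_K(\bPi^T\bTh\bPi)\ge c_0n\bar\theta$. In addition, either (a) $\max_lt_l\le1/c_0$, or (b) $d\ge c_0\log n$ and every row of $\bP$ has an entry at least $c_0$.
\end{cond}

\begin{cond}\label{c2}
We have $d\,\sigma_K(\bP)^2\to\infty$, $D\to\infty$, $c_0\le r\le1-c_0$, and $p_l,q_l\le1-c_0$ for all $l$.
\end{cond}

\begin{cond}\label{c3}
We have $\bpi_a^T\bP\bpi_l\ge c_0$ for $a\in\{i,j\}$ and $l\in[n]$.
\end{cond}

The requirement on the largest entry of $\bP$ is a normalization. Under Condition \ref{c1} the average degree has order $d$, and $d\sigma_K(\bP)^2$ is the squared signal-to-noise ratio. In the MM model, (a) holds and $d=n\theta$. No pure nodes, eigenvalue gaps or positive definiteness are required.

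\begin{thm}\label{thm1}
Consider the MM model.
\begin{enumerate}
\item[i)] Under $H_0$, for every $n$, $K$, $\theta$, $\bPi$ and $\bP$,
\[
T_{ij}\sim\chi^2_{K-1}.
\]
\item[ii)] Under Conditions \ref{c1}--\ref{c2}, if $\|\Delta\|_1/\sqrt D\to\infty$, then $T_{ij}\to\infty$ in probability. This holds in particular if $\sqrt{n\theta}\,\|\bP(\bpi_i-\bpi_j)\|\to\infty$.
\item[iii)] Under Conditions \ref{c1}--\ref{c3}, if
\begin{equation}\label{muMM}
\mu_n=\sum_l\frac{(p_l-q_l)^2}{v_l}\to\mu<\infty,
\end{equation}
then $T_{ij}\toD\chi^2_{K-1}(\mu)$.
\end{enumerate}
\end{thm}

\begin{example}
Take two equal communities of pure nodes, with $\theta\le1-c_0$. Let $\bP$ have unit diagonal and off-diagonal entry $b\in[c_0,1)$. The conditions reduce to $n\theta(1-b)^2\to\infty$, and the test then separates nodes of different communities with power tending to one. If $n\theta(1-b)^2$ is bounded, no test does so, because moving $j$ to the other community changes the law by a bounded chi-square divergence.
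\end{example}

\begin{remark}
Apart from the bound $p_l,q_l\le1-c_0$, the assumptions for consistency in Theorem 1 of Fan et al.\ (2022a) imply those of part ii). Theirs force $n\theta\sigma_K(\bP)^2$ to grow polynomially. In this model their statistic has $K$ degrees of freedom, as do those of Du and Tang (2023) and Xie (2024) for equality of positions. We save one by using $\one^T(\bpi_i-\bpi_j)=0$. At a given positive noncentrality this strictly increases the power.
\end{remark}

\subsection{Exact SIMPLE for degree-corrected mixed membership models}

When $\theta_i\ne\theta_j$, the scores \eqref{zMM} are not centered under $H_0$. Inserting an estimate of $r$ into $e_l$ would center them only approximately. Guided by Lemma \ref{union}, we use instead
\begin{equation}\label{zDC}
\zeta_b=\frac JN\sum_{l,m\in\mathcal B_b}w_l\,(x_ly_m-y_lx_m).
\end{equation}
Let $G_{ij}$ be given by \eqref{sig}--\eqref{T} with these scores. We reject when $G_{ij}>\chi^2_{K-1,1-\alpha}$.

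\begin{thm}\label{thm2}
Consider the DCMM model.
\begin{enumerate}
\item[i)] Under $H_0$, for every $n$, $K$, $\theta_i$, $\theta_j$, $\bTh$, $\bPi$ and $\bP$,
\[
G_{ij}\sim\chi^2_{K-1}.
\]
\item[ii)] Under Conditions \ref{c1}--\ref{c2}, if $\|\Delta\|_1/\sqrt D\to\infty$, then $G_{ij}\to\infty$ in probability.
\item[iii)] Under Conditions \ref{c1}--\ref{c3}, if
\begin{equation}\label{muDC}
\mu_n=\min_{\beta\in\RR}\sum_l\frac{(\Delta_l-\beta s_l)^2}{r(1-r)v_l}\to\mu<\infty,
\end{equation}
then $G_{ij}\toD\chi^2_{K-1}(\mu)$.
\end{enumerate}
\end{thm}

Under the assumptions of Theorem 3 of Fan et al.\ (2022a), inequality \eqref{l1} below gives
\[
\|\Delta\|_1^2/D\gtrsim d\,\sigma_K(\bP)^2\,\sigma_2(\bpi_i\bpi_i^T+\bpi_j\bpi_j^T).
\]
So part ii) covers their alternatives, again provided $p_l,q_l\le1-c_0$. Condition \ref{c1}(a) allows arbitrarily small $\theta_l$, and Condition \ref{c1}(b) also allows arbitrarily large hubs.

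\begin{remark}
The proof of part i) does not use the low-rank structure or the law of $\bA$. It needs only that, given $\bA$, the pairs $(x_l,y_l)$ are independent and the two mean vectors are proportional (equal, for $T_{ij}$). The size is therefore exact even if the remaining links are dependent or misspecified.
\end{remark}

\subsection{Estimation of unknown parameters}\label{s33}

We construct the weights in three steps.
\begin{enumerate}
\item[1).] Let $\wh d_l$ be the degrees in $\bA$ and $\wh d$ their average. With the convention $0/0=1$, put
\[
g_l=1+\wh d_l/\wh d,\qquad \nu_l=g_l/n,\qquad \bG=\diag(g_l),\qquad \bA_g=\bG^{-1/2}\bA\bG^{-1/2}.
\]
Note that $\sum_l\nu_l=2$. Let $\wh\bV$ contain the $K$ leading left singular vectors of $\bA_g$, and set
\begin{equation}\label{L}
L=\log\big(3+\min\{N,\ \sigma_K(\bA_g)^2/\wh d\}\big).
\end{equation}
Let $f_l$ be the projection of $\nu_l^{-1/2}\wh\bV(l)$ onto the centered ball of radius $L$.

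\item[2).] Let $\wh p_l$ be $\nu_lf_l^T(N/N_0)\sum_{m\in U_0}f_mx_m$, clipped to $[0,1]$. Define $\wh q_l$ in the same way from $y$, and put
\[
\wh\rho_l=\frac{\wh p_l+\wh q_l-2\wh p_l\wh q_l}{N\nu_l}+\frac1L .
\]

\item[3).] Set $w_l=\wh\bO^Tf_l/\wh\rho_l$, where $\wh\bO\in\RR^{K\times(K-1)}$ has orthonormal columns. For $G_{ij}$, the columns are orthogonal to
\[
\wh b=N^{-1}\sum_lf_l(\wh p_l+\wh q_l)/\wh\rho_l .
\]
For $T_{ij}$, they are the leading left singular vectors of $\wh\bV^T\bA_g\bQ$, where $\bQ$ projects onto the orthogonal complement of $\bG^{-1/2}\one$.
\end{enumerate}

The number of communities need not be known.

\begin{coro}\label{cor1}
Compute either statistic with $K$ replaced by any function $\wh K\in\{2,\dots,n\}$ of $\bA$. Under $H_0$ in the corresponding model, the $p$-value from $\chi^2_{\wh K-1}$ is exactly uniform. Parts ii) and iii) of Theorems \ref{thm1} and \ref{thm2} still hold if $\PP(\wh K=K)\to1$. Under Conditions \ref{c1}--\ref{c2}, this is the case for
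\[
\wh K=\max\big\{2,\ \#\{k:\sigma_k(\bA_g)^2>\ell_n\wh d\}\big\},\qquad 1\ll\ell_n\ll d\,\sigma_K(\bP)^2 .
\]
\end{coro}

Since the data are discrete, an exact chi-square law requires randomization. A valid test does not.

\begin{coro}\label{cor2}
Fix $\epsilon\in(0,1)$, and let $\phi(\bX)$ be the conditional probability given $\bX$ that either test rejects at level $(1-\epsilon)\alpha$. The nonrandomized test that rejects when $\phi(\bX)\ge1-\epsilon$ has size at most $\alpha$ for all parameters. Its power tends to one in the setting of part ii), and to $\PP\{\chi^2_{K-1}(\mu)>\chi^2_{K-1,1-(1-\epsilon)\alpha}\}$ in the setting of part iii).
\end{coro}

\subsection{Optimality}

Below, $\mu_n$ is given by \eqref{muMM} in the MM model and by \eqref{muDC} in the DCMM model, and $z_{1-\alpha}$ is the standard normal quantile.

\begin{thm}\label{thm3}
Assume Conditions \ref{c1}--\ref{c3} and fix $\mu\ge0$.
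\begin{enumerate}
\item[i)] Suppose $\mu_n\to\mu$. Any test that has level $\alpha$ under $H_0$ for every number of communities has limiting power at most $\PP\{N(\sqrt\mu,1)>z_{1-\alpha}\}$. Also $\mu_n\asymp\|\Delta\|_1^2/D$. Hence $\|\Delta\|_1/\sqrt D\to\infty$ is necessary for the power of such a test to tend to one.

\item[ii)] Let $\PP_0$ be a null sequence with $\min_k\bpi_i(k)\ge c_0$ and $D\sigma_K(\bP)^2\to\infty$. Suppose that $\theta_i=\theta_j$ or $\max_ls_l\to0$. There are alternatives $\{\PP_h:h\in\RR^{K-1},\|h\|^2=\mu\}$ in the same model, differing from $\PP_0$ only in the parameters of $i$ and $j$, for which $\mu_n\to\mu$ uniformly. Every sequence of tests $\phi_n$ with $\limsup\E_0\phi_n\le\alpha$ satisfies
\[
\limsup_{n\to\infty}\ \inf_h\E_h\phi_n\le\PP\{\chi^2_{K-1}(\mu)>\chi^2_{K-1,1-\alpha}\}.
\]
The power of exact SIMPLE converges to the right side uniformly in $h$.
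\end{enumerate}
\end{thm}

The competitors in part ii) may know all parameters of $\PP_0$ and need only asymptotic validity there. In that setting, exactness costs no asymptotic power.

\section{Discussions}\label{s4}

We have shown that membership profiles can be compared with an exactly chi-square statistic in every DCMM model, and that spectral conditions are needed only for power.

Several limitations remain. The power theory keeps $K$ fixed and requires the two tested nodes to have expected degrees of the same order. For dense networks with $\theta_i\ne\theta_j$, we prove the bound in Theorem \ref{thm3}i) but do not claim maximin optimality. The tuning constants were chosen for short proofs, and we make no numerical claim about power in small networks. Finally, the power results concern fixed $\alpha$: the calibration cannot give high power at levels far below $1/M$. Testing many pairs at once would call for a finer treatment of the tail.

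\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Airoldi, E. M., Blei, D. M., Fienberg, S. E. and Xing, E. P. (2008). Mixed membership stochastic blockmodels. \emph{J. Mach. Learn. Res.} 9, 1981--2014.
\item Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2479--2506.
\item Bick, A. and Willinger, W. (1994). Dynamic spanning without probabilities. \emph{Stochastic Process. Appl.} 50, 349--374.
\item Blom, G. (1976). Some properties of incomplete $U$-statistics. \emph{Biometrika} 63, 573--580.
\item Du, X. and Tang, M. (2023). Hypothesis testing for equality of latent positions in random graphs. \emph{Bernoulli} 29. arXiv:2105.10838.
\item Fan, J., Fan, Y., Han, X. and Lv, J. (2022a). SIMPLE: statistical inference on membership profiles in large networks. \emph{J. R. Stat. Soc. B} 84, 630--653. arXiv:1910.01734.
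\item Fan, J., Fan, Y., Lv, J. and Yang, F. (2022b). SIMPLE-RC: group network inference with non-sharp nulls and weak signals. arXiv:2211.00128.
\item F\"ollmer, H. (1981). Calcul d'It\^o sans probabilit\'es. \emph{S\'eminaire de Probabilit\'es XV}, 143--150.
\item Holland, P. W., Laskey, K. B. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. \emph{Social Networks} 5, 109--137.
\item Jin, J., Ke, Z. T. and Luo, S. (2024). Mixed membership estimation for social networks. \emph{J. Econometrics} 239.
\item Karrer, B. and Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. \emph{Phys. Rev. E} 83, 016107.
\item Ke, Z. T. and Wang, J. (2022). Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087.
\item Koning, N. W. and van Meer, S. (2025). Anytime validity is free: inducing sequential tests. arXiv:2501.03982.
\item Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. \emph{Random Structures Algorithms} 51, 538--561.
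\item \emph{Leave-One-Out Testing by Betting} (2026). arXiv:2612.40567.
\item Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.
\item Qin, T. and Rohe, K. (2013). Regularized spectral clustering under the degree-corrected stochastic blockmodel. \emph{Adv. Neural Inf. Process. Syst.} 26.
\item Tang, M. and Cape, J. (2025). Eigenvector fluctuations and limit results for random graphs with infinite rank kernels. arXiv:2501.15725.
\item Xie, F. (2024). Entrywise limit theorems for eigenvectors of signal-plus-noise matrix models with weak signals. \emph{Bernoulli} 30. arXiv:2106.09840.
\end{list}}

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proofs of main results}

We treat the two models together and write $\mathcal T$ for $T_{ij}$ or $G_{ij}$. Positive constants $c,C$ depend only on $K$ and $c_0$. The following notation is used for power, under Conditions \ref{c1}--\ref{c2}.

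Let $\mathcal Z$ be the column space of $\bTh\bPi$. It contains $p$, $q$, $s$ and $\Delta$. Since $|\bpi_l^Ta|\le\|a\|$, Condition \ref{c1} gives, for nonzero $a\in\RR^K$,
\begin{equation}\label{l1}
\sum_lt_l|\bpi_l^Ta|\ge\sum_lt_l(\bpi_l^Ta)^2/\|a\|\ge c_0n\|a\| .
\end{equation}
Condition \ref{c2} gives $c_0s_l\le v_l\le u_l\le s_l$. In the DCMM model $\sum_l\Delta_l=0$, so $|\beta|D\le\|\Delta-\beta s\|_1$ for every $\beta$. Therefore
\begin{equation}\label{half}
\|\Delta-\beta s\|_1\ge\|\Delta\|_1/2 .
\end{equation}
In the MM model we always take $\beta=0$; then \eqref{muDC} reduces to \eqref{muMM}.

Under Condition \ref{c3} we have $s_l\asymp Dt_l/n$. Together with \eqref{l1}, this gives
\begin{equation}\label{c3b}
|z_l|\le C\|z\|_1s_l/D\quad(z\in\mathcal Z),\qquad \mu_n\asymp\|\Delta\|_1^2/D .
\end{equation}
The upper bound on $\mu_n$ uses $\beta=0$. The lower bound uses \eqref{half} and the Cauchy--Schwarz inequality.

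Put $\eta=1/\{\sqrt d\,\sigma_K(\bP)\}$ and $\varepsilon=\eta+D^{-1/6}\to0$. Lemma \ref{spec} provides an event $\mathcal E$ for $\bA$, bounded vectors $f_l^*$, and a coordinate map $\mathbf c:\mathcal Z\to\RR^K$. Since $\PP(\mathcal E)\to1$ and $\bA$ is independent of $(x,y)$, it suffices to prove the limits along an arbitrary fixed sequence $\bA\in\mathcal E$. We fix one, so that starred quantities are nonrandom.

Let $\bar N=\E N\in[D/2,D]$, and let $L_*$ be \eqref{L} with $\bar N$ in place of $N$. Both $N/\bar N$ and $L/L_*$ equal $1+O_p(D^{-1/2})$. By Lemma \ref{spec}, $L_*\to\infty$ and $L_*\le C\log(1/\varepsilon)$. We write $O_*(a_n)$ for $O_p(L_*^Ca_n)$. Thus $O_*(\varepsilon^a)$ and $O_*(D^{-a})$ are $o_p(1)$ for every $a>0$.

Define
\[
\rho_l^*=\frac{v_l}{\bar N\nu_l}+\frac1{L_*},\qquad \bR=\sum_l\frac{\nu_lf_l^*f_l^{*T}}{\rho_l^*},\qquad w_l^*=\frac{\bO_*^Tf_l^*}{\rho_l^*},\qquad \bR_0=\bO_*^T\bR\bO_* .
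\]
In the MM model $\bO_*$ is given by Lemma \ref{spec}. In the DCMM model its columns are an orthonormal basis of the orthogonal complement of $\bR\mathbf c(s)$. By \eqref{equiv}, $\rho_l^*\le C$, so $\bR\succeq c\bI$. For $z\in\mathcal Z$ we have $\sum_lw_l^*z_l=\bO_*^T\bR\mathbf c(z)$. In particular, $\sum_lw_l^*s_l=0$ in the DCMM model.

Write $\mathbf c(\Delta)=\bO_*h_*+\beta_*\mathbf c(s)$, with $\beta_*=0$ in the MM model. By \eqref{equiv} and \eqref{half},
\begin{equation}\label{mean}
\sum_lw_l^*\Delta_l=\bR_0h_*,\qquad \Lambda:=h_*^T\bR_0h_*\gtrsim\|h_*\|^2\gtrsim\|\Delta\|_1^2 .
\end{equation}

Finally, in the MM model put $\kappa=1$, $\psi_l=w_le_l$ and $\Psi=\sum_{U_1}\psi_l$. In the DCMM model put $\kappa=D/\bar N$ and
\[
k_{lm}=(w_l-w_m)(x_ly_m-y_lx_m),\qquad \psi_l=\frac1N\sum_{m\in U_1}k_{lm},\qquad \Psi=\frac12\sum_{l\in U_1}\psi_l .
\]
In both models let $\bOm=\sum_{U_1}\psi_l\psi_l^T$.

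\subsection{Proof of Theorems \ref{thm1} and \ref{thm2}}

\emph{Part i).} Condition on $\mathcal F$, the blocks, and the pairs $(x_l,y_l)$ in the first $J_0$ blocks. This fixes the weights, $\wh\bSig$ and $\delta$. By Lemma \ref{union}, the vectors $\wh\bSig^{-1/2}\zeta_b$, $b>J_0$, are independent with mean zero. Their norms are at most $\delta$, because $\|w_l\|\le L^2$ and $\wh\bSig\succeq(N/L)\bI$. By Lemma \ref{cal}i), the conditional law of $\mathcal T$ is $\chi^2_{K-1}$. Hence so is its unconditional law.

\medskip\noindent\emph{Part ii).} By \eqref{mean}, $\Lambda/D\to\infty$. Since $u_l\le\bar N\nu_l\rho_l^*/c_0$,
\begin{equation}\label{var}
\sum_lu_l(h_*^Tw_l^*)^2\le CD\Lambda .
\end{equation}
As $\E e_l^2\le u_l$, it follows that $h_*^T\sum_lw_l^*e_l=\Lambda+O_p(\sqrt{D\Lambda})$. Lemmas \ref{lin} and \ref{blocks}, with \eqref{mean}, then show that $h_*^T\Psi$ and $h_*^T\sum_{b>J_0}\zeta_b$ both equal $\kappa\Lambda\{1+o_p(1)\}$.

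In both models, $|h_*^T\psi_l|\le|h_*^Tw_l|+N^{-1}\sum_{m\in U}|h_*^Tw_m|$. By Lemma \ref{weights} and \eqref{var},
\[
h_*^T\bOm h_*\le4\sum_{l\in U}(h_*^Tw_l)^2=O_p(D\Lambda).
\]
So Lemma \ref{blocks} gives $h_*^T\wh\bSig h_*=O_p(D\Lambda+\Lambda^2/J)=o_p(\Lambda^2)$. For the vector $S$ of that lemma, the Cauchy--Schwarz inequality yields
\[
\|S\|^2\ge\frac{(h_*^T\sum_{b>J_0}\zeta_b)^2}{h_*^T\wh\bSig h_*}\to\infty
\]
in probability. Since $\bGam\preceq\bI$, \eqref{approx} gives $\mathcal T\to\infty$.

For the last claim of Theorem \ref{thm1}ii), note that $D\le2n\theta$, and that \eqref{l1} gives $\|\Delta\|_1\ge c_0n\theta\|\bP(\bpi_i-\bpi_j)\|/2$.

\medskip\noindent\emph{Part iii).} By \eqref{c3b}, $\|\Delta\|_1=O(\sqrt D)$. Let $\rho_l^\circ=v_l/(\bar N\nu_l)\asymp t_l/g_l$. Lemma \ref{spec} gives $\|f_l^*\|\le C\rho_l^\circ$. Thus the $w_l^*$ are bounded and $\bR\preceq C\bI$. Define $\bR^\circ$ as $\bR$ with $\rho^\circ$ in place of $\rho^*$. Since $\rho_l^*-\rho_l^\circ=1/L_*$,
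\[
\bR^\circ=\bR+O(1/L_*),\qquad \sum_lv_lw_l^*w_l^{*T}=\bar N\{\bR_0+O(1/L_*)\}.
\]
For $z\in\mathcal Z$ we have $\sum_lz_l^2/v_l=\mathbf c(z)^T\bR^\circ\mathbf c(z)/\bar N$. By the definition of $\bO_*$, the minimum over $\beta$ of $\mathbf c(\Delta-\beta s)^T\bR\,\mathbf c(\Delta-\beta s)$ is $\Lambda$. With $\bSig_*=r(1-r)\bar N\bR_0$, we conclude that
\[
\|\bSig_*^{-1/2}\bR_0h_*\|^2=\frac{\Lambda}{r(1-r)\bar N}=\mu_n\{1+o(1)\}\to\mu .
\]

A direct computation gives $\E e_l^2=r(1-r)v_l+(1-2r)\Delta_l$. Hence $\sum_lw_l^*e_l$ has covariance $\bSig_*+O(\sqrt D)$, and the eigenvalues of $\bSig_*$ have order $D$. The summands are independent and bounded. By \eqref{mean} and Lyapunov's theorem,
\[
\mathcal T_*:=\Big\|\bSig_*^{-1/2}\sum_lw_l^*e_l\Big\|^2\toD\chi^2_{K-1}(\mu).
\]

Chebyshev's inequality gives $\sum_{U_1}w_l^*w_l^{*T}e_l^2=\bSig_*+o_p(D)$. By Lemma \ref{lin}, $\bOm=\kappa^2\bSig_*+o_p(D)$ and $\Psi=O_p(\sqrt D)$. Lemma \ref{blocks} now gives
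\[
\wh\bSig=\kappa^2\bSig_*+o_p(D),\qquad \bGam=o_p(1),\qquad \|S\|^2=\mathcal T_*+o_p(1).
\]
Since $\mathcal T_*$ is tight and $\Phi_{K-1}^{-1}$ is continuous on $[0,1)$, \eqref{approx} implies
\begin{equation}\label{equivT}
\mathcal T=\mathcal T_*+o_p(1).
\end{equation}
This completes the proof. \qed

\subsection{Proof of Corollaries \ref{cor1} and \ref{cor2}}

The proof of part i) is conditional on $\bA$ and does not use the true value of $K$. This gives exact uniformity. On $\{\wh K=K\}$ the statistic is unchanged, and Lemma \ref{spec}i) shows that the threshold estimator is consistent.

In Corollary \ref{cor2}, $\E\phi(\bX)=(1-\epsilon)\alpha$ under $H_0$, so Markov's inequality bounds the size. In the setting of part ii), $\E\phi(\bX)\to1$. In the setting of part iii), $\mathcal T_*$ is a function of $\bX$ with a continuous limit law. So \eqref{equivT} shows that $\phi(\bX)-1\{\mathcal T_*>\chi^2_{K-1,1-(1-\epsilon)\alpha}\}\to0$ in mean. The power claims follow. \qed

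\subsection{Proof of Theorem \ref{thm3}}

Consider changing $p_l$ to $p_l+\lambda_lp_l(1-p_l)$ and $q_l$ to $q_l+\lambda_l'q_l(1-q_l)$. The likelihood ratio is $\prod_l\{1+\lambda_l(x_l-p_l)\}\{1+\lambda_l'(y_l-q_l)\}$. Suppose that
\begin{equation}\label{lan}
\max_l(|\lambda_l|+|\lambda_l'|)\to0,\qquad \sum_l\{\lambda_l^2p_l(1-p_l)+\lambda_l'^2q_l(1-q_l)\}\to\mu .
\end{equation}
By Taylor expansion and Lyapunov's theorem, under $(p,q)$ its logarithm is
\begin{equation}\label{llr}
\sum_l\{\lambda_l(x_l-p_l)+\lambda_l'(y_l-q_l)\}-\mu/2+o_p(1)\toD N(-\mu/2,\mu).
\end{equation}

\emph{Part i).} Let $\beta$ attain the minimum defining $\mu_n$. Put $z=\Delta-\beta s$ and $r'=r+\beta$, so that $z=(1-r')p-r'q$. The Cauchy--Schwarz inequality gives $\|z\|_1=O(\sqrt D)$. Hence $\beta\to0$, and $|z_l|=O(s_l/\sqrt D)$ uniformly by \eqref{c3b}. Therefore $p_l/s_l\to r$ uniformly, and
\[
V_l:=(1-r')^2p_l(1-p_l)+r'^2q_l(1-q_l)=r(1-r)v_l\{1+o(1)\}
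\]
uniformly. Take $\lambda_l=-(1-r')z_l/V_l$ and $\lambda_l'=r'z_l/V_l$. Then \eqref{lan} holds, and the new rows satisfy $(1-r')p'=r'q'$.

These rows form a null model with $n+1$ communities: one for each $l\in[n]$, and one shared by $i$ and $j$. In the MM case $p'=q'$, so it is again an MM model. The bound follows from \eqref{llr}, Le Cam's third lemma and the Neyman--Pearson lemma. The remaining claims follow from \eqref{c3b} by passing to subsequences.

\medskip\noindent\emph{Part ii).} Define
\[
\mathcal Z_0=\{\bTh\bPi\bP a:\one^Ta=0\}\ \text{(MM)},\qquad \mathcal Z_0=\Big\{z\in\mathcal Z:\sum_lz_ls_l/v_l=0\Big\}\ \text{(DCMM)}.
\]
Choose a linear bijection $h\mapsto z^h$ from $\RR^{K-1}$ to $\mathcal Z_0$ with $\sum_l(z_l^h)^2/\{r(1-r)v_l\}=\|h\|^2$. Let $\PP_h$ have rows $p+z^h$ and $q-z^h$. For bounded $h$, we have $\|z^h\|_1=O(\sqrt D)$ and $|z_l^h|=O(s_l/\sqrt D)$ as before.

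We check that $\PP_h$ belongs to the model. Write $z^h=\bTh\bPi\bP a$. The new rows come from replacing $\theta_i\bpi_i$ by $\theta_i\bpi_i+a$ and $\theta_j\bpi_j$ by $\theta_j\bpi_j-a$. Since $\theta_i\asymp\theta_j\asymp D/(n\bar\theta)$, \eqref{l1} gives
\[
\|a\|/\theta_i=O\big(1/\{\sqrt D\,\sigma_K(\bP)\}\big)\to0 .
\]
So the new vectors have positive entries. In the MM model their sums are unchanged.

Under $\PP_h$, Conditions \ref{c1}--\ref{c3} hold with $c_0/2$. The vector $s$ is unchanged, and $r$ and $v_l$ change by factors $1+o(1)$. The new $\Delta$ is $z^h$, up to a multiple of $s$ in the DCMM model. Thus $\mu_n\to\mu$ along every sequence $h_n$ on the sphere. Theorems \ref{thm1} and \ref{thm2} give the uniform convergence of our power.

For the upper bound, take $\lambda_l=z_l^h/\{p_l(1-p_l)\}$ and $\lambda_l'=-z_l^h/\{q_l(1-q_l)\}$. Under $\PP_0$,
\[
\frac1{p_l(1-p_l)}+\frac1{q_l(1-q_l)}=\frac{1+o(1)}{r(1-r)v_l}
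\]
uniformly, whether $p=q$ or $\max_ls_l\to0$. By \eqref{llr} and linearity in $h$,
\[
\log\frac{d\PP_h}{d\PP_0}=h^TY_n-\|h\|^2/2+o_p(1),\qquad Y_n\toD Y\sim N(0,\bI_{K-1}).
\]
Pass to a subsequence along which $(\phi_n,Y_n)$ converges in law to some $(\phi,Y)$ under $\PP_0$. Then $\E\phi\le\alpha$, and Le Cam's third lemma gives $\E_h\phi_n\to\E[\phi\exp(h^TY-\mu/2)]$. Average over the sphere, using dominated convergence. For $\mu>0$ the averaged likelihood ratio is increasing in $\|Y\|$. By the Neyman--Pearson lemma, the limiting average power is at most that of the chi-square test. The case $\mu=0$ is immediate. The infimum is at most the average, which completes the proof. \qed

\section{Some key lemmas and their proofs}

\subsection{Proof of Lemma \ref{cal}}

If $\tau=0$, then $\omega_m=1/M=F_m(0,\bI)$ and all claims hold. Otherwise $\delta\le1$. Fix $b\le\tau$ and $m$, and write $\xi=\xi_b$. For $t\in[0,1]$ let
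\[
\varphi(t)=F_m(S_{b-1}+t\xi,\ \bGam_{b-1}-t^2\xi\xi^T).
\]
By the definition of $\tau$, the covariance argument is at least $\delta^{1/3}\bI$. Let $\partial$ denote differentiation in $S$ along $\xi$. The heat equation gives
\[
\varphi'=(\partial-t\partial^2)F_m,\qquad \varphi''=(-2t\partial^3+t^2\partial^4)F_m .
\]
Differentiating the Gaussian density $a$ times produces $\|\bGam^{-1/2}\xi\|^a$ times a Hermite polynomial of mean zero and variance $a!$. Centering the indicator at $1/2$, we get $|\partial^aF_m|\le\frac12\sqrt{a!}\,\vartheta^a$, where $\vartheta=\|\xi\|\delta^{-1/6}\le1$. Therefore
\[
|\varphi(1)-\varphi(0)-\varphi'(0)|\le\sqrt6\,\vartheta^3\int_0^1(1-t)(t+t^2)\,dt\le\vartheta^3\le\sqrt\delta\,\|\xi\|^2 .
\]

Since $\bGam_\tau\succeq0$, we have $\sum_{b\le\tau}\|\xi_b\|^2\le k$. Summing over $b$ gives
\[
\Big|\frac1M+\sum_{b\le\tau}\xi_b^T\nabla_SF_m(S_{b-1},\bGam_{b-1})-F_m(S_\tau,\bGam_\tau)\Big|\le k\sqrt\delta .
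\]
Inserting this in \eqref{omega} yields
\begin{equation}\label{dom}
\omega_m\ge\frac{F_m(S_\tau,\bGam_\tau)}{1+Mk\sqrt\delta}\ge0 .
\end{equation}
Also $\sum_m\omega_m=1$, because $\sum_mF_m\equiv1$.

For i), the event $\{b\le\tau\}$ and the gradient in \eqref{omega} are determined by $\xi_1,\dots,\xi_{b-1}$. So $\E\omega_m=1/M$, which says that $\mathcal C_\delta\sim\chi_k^2$.

For ii), \eqref{dom} bounds the total variation distance between $\omega$ and $(F_m(S_\tau,\bGam_\tau))_m$ by $Mk\sqrt\delta\le2k\delta^{1/4}$. Couple the two interval indices maximally. On a common interval, the values of $\Phi_k$ differ by at most $1/M\le\delta^{1/4}$. \qed

\subsection{Proof of Lemma \ref{union}}

Fixing $U$ imposes a separate constraint on each of the independent pairs $(x_l,y_l)$, so they remain independent. Since $x_l=1$ implies $l\in U$, we have $\E(x_l\mid l\in U)=p_l/u_l$, and likewise for $y_l$. The matrix $\bA$ is independent of the pairs. The pilot set and the blocks depend on the pairs only through $U$. This proves the first claim.

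For $l=m$ the cross-product vanishes identically. For $l\ne m$ its conditional mean is $(p_lq_m-q_lp_m)/(u_lu_m)$. This is zero under $H_0$, because $p/\theta_i=q/\theta_j$. \qed

\subsection{Lemma \ref{spec} and its proof}

\begin{lem}\label{spec}
Under Conditions \ref{c1}--\ref{c2}, there is an event $\mathcal E$, determined by $\bA$ and with probability tending to one, on which the following hold.
\begin{enumerate}
\item[i)] $\wh d\asymp d$, $t_l\le Cg_l$ for all $l$, $\sigma_K(\bA_g)\asymp d\sigma_K(\bP)$, and $\sigma_{K+1}(\bA_g)\le C\sqrt d$.
\item[ii)] There are $f_l^*\in\RR^K$ such that, with $\gamma_l=\|\nu_l^{-1/2}\wh\bV(l)-f_l^*\|$,
\[
\sum_l\nu_lf_l^*f_l^{*T}=\bI,\qquad \|f_l^*\|\le Ct_l/g_l,\qquad \sum_l\nu_l\gamma_l^2\le C\eta^2 .
\]
The map $\mathbf c(z)=\sum_lf_l^*z_l$ is a bijection from $\mathcal Z$ to $\RR^K$, and for $z\in\mathcal Z$,
\begin{equation}\label{equiv}
z_l=\nu_lf_l^{*T}\mathbf c(z),\qquad \|\mathbf c(z)\|\asymp\|z\|_1,\qquad |z_l|\le C\nu_l\|z\|_1 .
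\end{equation}
\item[iii)] In the MM model, there is a matrix $\bO_*$ with orthonormal columns such that $\|\wh\bO-\bO_*\|\le C\eta$ and $\mathbf c(\Delta)$ lies in its column space.
\end{enumerate}
\end{lem}

\noindent\emph{Proof.} We use two published results.
\begin{itemize}
\item (Le et al., 2017, Theorems 1.1 and 2.1.) Let $d_*=n\max_{l\ne m}h_{lm}$. With probability at least $1-1/n$ the following holds. If the weights of edges incident to at most $10n/d_*$ nodes are reduced, so that all rows of the resulting matrix $\bA'$ have squared norm at most $2d_*$, then $\|\bA'-\E\bA\|\le C\sqrt{d_*}$.
\item (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13.) Let $\mathbf W$ be a symmetric $n\times n$ matrix with independent centered entries on and above the diagonal, bounded by one. If each row sum of variances is at most $\sigma^2$, then $\PP(\|\mathbf W\|\ge C\sigma+t)\le n\exp(-t^2/C)$.
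\end{itemize}
The random bounds below hold with probability tending to one.

By \eqref{l1}, $\sum_mt_m\bpi_m(k)\ge c_0n$ for each $k$. Hence
\[
c_0dt_l\,\bpi_l^T\bP\one-1\le\E\wh d_l\le dt_l,\qquad c_0^2d-1\le\E\wh d\le d .
\]
As $d\to\infty$, Chebyshev's inequality gives $\wh d\asymp d$. We claim that
\begin{equation}\label{conc}
\max_lt_l/g_l\le C,\qquad \|\bG^{-1/2}(\bA-\E\bA)\bG^{-1/2}\|\le C\sqrt d .
\end{equation}

In case (a) of Condition \ref{c1}, the first bound is trivial and $d_*\asymp d$. Since $\PP(\wh d_l>2d_*)\le\exp(-d_*/3)$, Markov's inequality shows that at most $10n/d_*$ degrees exceed $2d_*$. Let $\mathbf E=\diag(\min\{1,2d_*/\wh d_l\})^{1/2}$. The first result applies to $\bA'=\mathbf E\bA\mathbf E$. The matrix $\E\bA-\mathbf E(\E\bA)\mathbf E$ has at most $20n^2/d_*$ nonzero entries, each at most $d_*/n$, so its norm is at most $\sqrt{20d_*}$. Thus $\|\mathbf E(\bA-\E\bA)\mathbf E\|\le C\sqrt d$. Since $\bG^{-1/2}\le C\mathbf E$ entrywise, \eqref{conc} follows.

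In case (b), $\E\wh d_l\ge c_0^2dt_l-1$. If $t_l$ exceeds a large constant, this is at least $\max\{c_0^2dt_l/2,\,16\log n\}$, and then $\PP(\wh d_l<\E\wh d_l/2)\le n^{-2}$. A union bound gives $1+t_l\le Cg_l$ for all $l$. The entries $(\bA-\E\bA)_{lm}/\sqrt{(1+t_l)(1+t_m)}$ are bounded by one and have variance at most $d/n$. The second result bounds the norm of their matrix by $C(\sqrt d+\sqrt{\log n})\le C\sqrt d$. This proves \eqref{conc}.

Let $\bB$ have rows $t_l\bpi_l/\sqrt{ng_l}$, so that
\[
\bH_g:=\bG^{-1/2}\bH\bG^{-1/2}=d\,\bB\bP\bB^T .
\]
By \eqref{conc}, $\|\bB\|\le C$. By \eqref{l1}, $c_0\|a\|\le\sum_l\nu_l^{1/2}|(\bB a)_l|\le\sqrt2\,\|\bB a\|$. So $\bH_g$ has rank $K$ and $\sigma_K(\bH_g)\asymp d\sigma_K(\bP)$. Since $\|\bH-\E\bA\|\le1$, we have $\|\bA_g-\bH_g\|\le C\sqrt d$. Weyl's inequality gives i).

By Wedin's theorem, the column space of $\bB$ has an orthonormal basis $\bV_*=\bB\mathbf C$ with $\|\wh\bV-\bV_*\|_F\le C\eta$. Here $\|\mathbf C\|=1/\sigma_K(\bB)\le C$. Set
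\[
f_l^*=\nu_l^{-1/2}\bV_*(l)=\mathbf C^T\bpi_l\,t_l/g_l .
\]
As $a$ ranges over $\RR^K$, the vector $(\nu_lf_l^{*T}a)_l$ ranges over $\mathcal Z$, and $\mathbf c$ maps it to $a$. The bounds in \eqref{equiv} follow from $\|f_l^*\|\le C$ and $\sum_l\nu_l=2$. This proves ii).

In the MM model, $\bB\one$ is proportional to $\bG^{-1/2}\one$. So the range of $\bH_g\bQ$ is $\{\bB\bP a:\one^Ta=0\}$, which has dimension $K-1$ and contains $\bV_*\mathbf c(\Delta)=(\nu_l^{-1/2}\Delta_l)_l$. Since $\bH_g\bQ$ is a rank-one perturbation of $\bH_g$, we have $\sigma_{K-1}(\bH_g\bQ)\ge\sigma_K(\bH_g)$. Moreover,
\[
\|\wh\bV\wh\bV^T\bA_g\bQ-\bH_g\bQ\|\le\sigma_{K+1}(\bA_g)+\|\bA_g-\bH_g\|\le C\sqrt d .
\]
Wedin's theorem gives an orthonormal basis $\bV_*\bO_*$ of this range within $C\eta$ of $\wh\bV\wh\bO$. This proves iii). \qed

\subsection{Lemma \ref{weights} and its proof}

Multiplying $\wh\bO$ on the right by an $\mathcal F$-measurable orthogonal matrix rotates all scores and leaves \eqref{omega} unchanged. We are free to choose this rotation.

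\begin{lem}\label{weights}
Under Conditions \ref{c1}--\ref{c2}, for a suitable rotation there is $\Xi=O_*(1)$, not depending on $l$, such that $\|w_l-w_l^*\|\le\Xi(\varepsilon+\gamma_l)$ for all $l$. Moreover, $\sum_{l\in U}\|w_l-w_l^*\|^2=O_*(D\varepsilon^2)$.
\end{lem}

\noindent\emph{Proof.} With probability tending to one, $L\ge\max_l\|f_l^*\|$. Then $\|f_l-f_l^*\|\le\gamma_l$, since projection onto a ball is a contraction. The variance formula for simple random sampling, Markov's inequality with \eqref{equiv}, and Chebyshev's inequality give respectively
\begin{gather*}
\frac N{N_0}\sum_{m\in U_0}f_mx_m-\sum_mf_mx_m=O_*(D^{5/6}),\\
\sum_m\gamma_mx_m=O_p(D\eta),\qquad \sum_mf_m^*x_m-\mathbf c(p)=O_p(\sqrt D).
\end{gather*}
So the pilot sum equals $\mathbf c(p)+O_*(D\varepsilon)$. Let $\Xi=O_*(1)$ change from line to line. By \eqref{equiv}, $|\wh p_l-p_l|\le\Xi D\nu_l(\varepsilon+\gamma_l)$, and the same holds for $q$.

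The function $p+q-2pq$ is nonnegative and Lipschitz on $[0,1]^2$. In particular $\wh\rho_l\ge1/L$, and also $\rho_l^*\ge1/L_*$. Hence
\[
|\wh\rho_l-\rho_l^*|+\|f_l/\wh\rho_l-f_l^*/\rho_l^*\|\le\Xi(\varepsilon+\gamma_l).
\]
In the DCMM model, put $b^*=\bar N^{-1}\sum_lf_l^*s_l/\rho_l^*=\bR\mathbf c(s)/\bar N$. Then $\|b^*\|\ge c$, and
\[
\|\wh b-b^*\|\le\Xi\sum_l\nu_l(\varepsilon+\gamma_l)=O_*(\varepsilon).
\]
So $\|\wh\bO-\bO_*\|=O_*(\varepsilon)$ after a rotation. In the MM model this is Lemma \ref{spec}iii). The first claim follows. The second follows from $\E\sum_{U}(\varepsilon+\gamma_l)^2=\sum_lu_l(\varepsilon+\gamma_l)^2\le CD\varepsilon^2$. \qed

\subsection{Lemma \ref{lin} and its proof}

\begin{lem}\label{lin}
Under Conditions \ref{c1}--\ref{c2},
\[
\Psi=\kappa\sum_lw_l^*e_l+o_p(\sqrt D+\|\Delta\|_1).
\]
If $\|\Delta\|_1=O(\sqrt D)$, then also $\sum_{U_1}\|\psi_l-\kappa w_l^*e_l\|^2=o_p(D)$.
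\end{lem}

\noindent\emph{Proof.} Consider $\sum_{U_1}(w_l-w_l^*)e_l$ given $\mathcal F$. By Lemmas \ref{union} and \ref{weights}, its conditional covariance has trace $O_*(D\varepsilon^2)$. Its conditional mean has norm at most $\Xi\sum_U(\varepsilon+\gamma_l)|\Delta_l|/u_l$. By \eqref{equiv}, the last sum has expectation at most $C\varepsilon\|\Delta\|_1$. Also $\sum_{U_0}\|w_l^*\|=O_*(D^{1/3})$, and $e_l=0$ outside $U$. Therefore
\begin{equation}\label{we}
\sum_{l\in U_1}w_le_l=\sum_lw_l^*e_l+o_p(\sqrt D+\|\Delta\|_1)=O_*(\sqrt D+\|\Delta\|_1).
\end{equation}
With Lemma \ref{weights}, this proves both claims in the MM model.

In the DCMM model put $a_l=x_l+y_l$. Then $x_ly_m-y_lx_m=e_la_m-a_le_m$. Write a bar for $N^{-1}\sum_{U_1}$. Expanding the definitions gives
\[
\Psi=N(\bar a\,\overline{we}-\overline{wa}\,\bar e),\qquad \psi_l=e_l(\bar aw_l-\overline{wa})-a_l(\bar ew_l-\overline{we}).
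\]
By Chebyshev's inequality and $\sum_l\Delta_l=0$, we have $\bar a=\kappa+O_p(D^{-1/2})$ and $\bar e=O_p(D^{-1/2})$. Since $\sum_lw_l^*s_l=0$, we have $\sum_lw_l^*a_l=O_*(\sqrt D)$, and Lemma \ref{weights} gives $\overline{wa}=O_*(\varepsilon)$. Together with \eqref{we}, these bounds prove the first claim.

If $\|\Delta\|_1=O(\sqrt D)$, then $\overline{we}=O_*(D^{-1/2})$. Hence $\|\psi_l-\kappa w_l^*e_l\|\le2\|w_l-w_l^*\|+O_*(\varepsilon)$ uniformly in $l$. Lemma \ref{weights} gives the second claim. \qed

\subsection{Lemma \ref{blocks} and its proof}

\begin{lem}\label{blocks}
Under Conditions \ref{c1}--\ref{c2}, with $\bOm_1=\bOm+\Psi\Psi^T/J$,
\begin{gather*}
\sum_{b>J_0}\zeta_b=(1-J_0/J)\Psi+o_p(\sqrt D),\\
\sum_{b>J_0}\zeta_b\zeta_b^T=\bOm_1+o_p(D),\qquad \wh\bSig=(1+1/L)\bOm_1+o_p(D).
\end{gather*}
Put $S=\wh\bSig^{-1/2}\sum_{b>J_0}\zeta_b$ and $\bGam=\bI-\wh\bSig^{-1/2}\big(\sum_{b>J_0}\zeta_b\zeta_b^T\big)\wh\bSig^{-1/2}$. Then $\bGam\succeq0$ with probability tending to one, and for a standard normal vector $Z$,
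\begin{equation}\label{approx}
\Phi_{K-1}(\mathcal T)=\Phi_{K-1}(\|S+\bGam^{1/2}Z\|^2)+o_p(1).
\end{equation}
\end{lem}

\noindent\emph{Proof.} Expectations in this proof are over the block labels, given $\bX$ and $U_0$. The block sizes are binomial with mean at most $N^{1/10}$. So $\PP(N_{\max}>2N^{1/10})\le J\exp(-N^{1/10}/3)$, and always $N_{\max}\le N$. Hence
\begin{equation}\label{max}
\E\max_b\|\zeta_b\|^4\le CL^8N^{2/5},\qquad \delta=O_*(D^{-2/5}).
\end{equation}

\emph{The sum of all scores.} In the MM model, $\sum_b\zeta_b=\Psi$. In the DCMM model,
\[
\sum_b\zeta_b=\frac JN\sum_{l<m}1\{l,m\text{ share a block}\}\,k_{lm},
\]
with indices in $U_1$. The indicators are pairwise independent with mean $1/J$, and $\|k_{lm}\|\le2L^2$. So the sum has mean $\Psi$ and total variance at most $2JL^4$. In both models, $\sum_b\zeta_b=\Psi+O_*(D^{9/20})$.

\emph{The sum of all squares.} Let $\bSig_{\rm all}=\sum_b\zeta_b\zeta_b^T$ and $I_l=1\{l\in\mathcal B_1\}-1/J$. In the DCMM model,
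\[
\zeta_1=\frac\Psi J+\sum_lI_l\psi_l+\frac JN\sum_{l<m}I_lI_mk_{lm}.
\]
In the MM model the same holds without the last term. The variables $I_l$ and $I_lI_m$ are centered and mutually orthogonal, so
\[
\E\bSig_{\rm all}=\Psi\Psi^T/J+(1-1/J)\bOm+O(JL^4).
\]
Changing one label changes at most two scores. By the Efron--Stein inequality and \eqref{max}, each entry of $\bSig_{\rm all}$ has variance at most $CL^8N^{7/5}$. Since $\|\bOm\|\le4NL^4$, we obtain $\bSig_{\rm all}=\bOm_1+O_*(D^{9/10})$.

\emph{The first $J_0$ blocks.} The scores are exchangeable. Given their unordered collection, the first $J_0$ form a simple random sample. By \eqref{max},
\[
\sum_{b\le J_0}\zeta_b=\frac{J_0}J\sum_b\zeta_b+O_*(D^{7/20}),\qquad \frac J{J_0}\sum_{b\le J_0}\zeta_b\zeta_b^T=\bSig_{\rm all}+O_*(D^{17/20}),
\]
and $\sum_{b\le J_0}\|\zeta_b\|^2=O_*(D^{7/10})$. As $N/L=o_p(D)$, the three expansions follow.

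\emph{No early stopping.} The error $O_*(D^{17/20})$ is smaller than $N/L$ with probability tending to one. On that event $(1+1/L)\bSig_{\rm all}\preceq\wh\bSig$. So every matrix $\bGam_b$ in the calibration is at least $\bI/(L+1)$. By \eqref{max}, $1/(L+1)>\delta^{1/3}+\delta^2$ with probability tending to one. The calibration then uses all its inputs, and Lemma \ref{cal}ii) gives \eqref{approx}. \qed

\end{document}
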